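\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{tikz}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bA}{{\mathfrak A}}
\newcommand{\bB}{{\mathfrak B}}
\newcommand{\bC}{{\mathfrak C}}
\newcommand{\bD}{{\mathfrak D}}
\newcommand{\bF}{{\mathfrak F}}
\newcommand{\bG}{{\mathfrak G}}
\newcommand{\bP}{{\mathfrak P}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Feas}{Feas}
\DeclareMathOperator{\OIT}{OIT}
\DeclareMathOperator{\id}{id}

\title{A Short Proof of the Resilience Dichotomy for Digraph Queries}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Problems, reductions and completeness}
\keywords{resilience, unions of conjunctive queries, valued constraints, pp-constructions}

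\begin{document}
\maketitle

\begin{abstract}
Bodirsky and Semani\v{s}inov\'a showed that, under bag semantics, the resilience problem for every union of conjunctive digraph queries is in P or NP-complete. For unions $\mu$ of connected queries they also proved an algebraic dichotomy: the dual valued structure $\Delta_\mu$ either has a canonical pseudo cyclic fractional polymorphism or pp-constructs 1-in-3-SAT, and never both. We give a short proof of both statements. In every hard case we express a vertex cover constraint by one formula with a single disjunction. For a query with a cycle, the formula comes from contracting the query onto a triangle, and its correctness is a check of four cases. That the two alternatives exclude each other follows from a count in the Fano plane.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a union of conjunctive queries $\mu$. In the \emph{resilience problem} for $\mu$ we are given a database and a number $u$, and we ask whether $\mu$ can be made false by deleting at most $u$ tuples. The complexity of this problem has been studied for set databases~\cite{FGIM15,FGIM20} and for bag databases, in which tuples have multiplicities~\cite{MG,BSL}. This article is about bag semantics throughout.

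Makhija and Gatterbauer~\cite{MG} conjectured a dichotomy between P and NP-completeness, and proved it for self-join-free conjunctive queries. Bodirsky, Semani\v{s}inov\'a, and Lutz~\cite{BSL} translated resilience for unions of connected queries into valued constraint satisfaction problems (VCSPs), and proposed an algebraic description of the border. Bodirsky and Semani\v{s}inov\'a~\cite{BS} then settled the case of directed graphs.

\begin{theorem}[\cite{BS}]\label{thm:informal}
For every union of conjunctive queries over a single binary relation symbol, the resilience problem under bag semantics is in P or NP-complete.
\end{theorem}

Their full result also says that, for unions of connected queries, there are only three tractable cases up to equivalence. These have canonical pseudo cyclic fractional polymorphisms, and they are exactly the cases that do not pp-construct 1-in-3-SAT. We give a new proof of the full result, stated below as Theorem~\ref{thm:main}.

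Most of the work in~\cite{BS} goes into queries that contain a cycle. A theorem on self-join variations first reduces to self-join-free queries. Three gadgets, made of three, five, and five copies of the query, are then attached to a further copy, and a structure specified by thirteen conditions is checked for closed walks. Tree queries are handled with finite duality~\cite{NT}. The disjointness of the two cases rests on the theory of equations in oligomorphic clones~\cite{BKOPP}. Our proof differs in three places.
\begin{itemize}
\item We aim at vertex cover, for which a single binary relation is enough. One weighted graph on six vertices then gives 1-in-3-SAT in all hard cases (Lemma~\ref{lem:cover}). For trees the relation is read off from a longest walk, without finite duality.
\item We split a query with a cycle into three connected, pairwise adjacent parts. Whatever the query, only four potential matches then have to be ruled out (Proposition~\ref{prop:cycle}). The two longer gadgets are not needed, and a three-line property of cores replaces the theorem on self-join variations.
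\item Disjointness follows by gluing seven copies of a tuple along the lines of the Fano plane (Lemma~\ref{lem:disjoint}).
\end{itemize}
We use no result of~\cite{BS}, and no hardness result for any particular query. What we import is general background, stated in Section~\ref{sec:prelim}. On the other hand, the results of~\cite{BS} on self-join variations and on disjointness hold for arbitrary signatures, and we do not reprove them in that generality.

Several ingredients come from earlier work. Our relation for cycles is a variant of the shortest gadget $\psi_R$ of~\cite[Section~6.1]{BS}; the new point is that it suffices on its own. The use of a longest walk is from~\cite[Section~6.2]{BS}, and the fractional polymorphism in the tractable cases is that of~\cite[Section~4]{BS}, which goes back to~\cite{Thesis,Knaeuer}. Reductions from vertex cover are a classical tool for edge deletion~\cite{Yannakakis}. They appear in the study of resilience as independent join paths~\cite{FGIM20,MG}, and Gishboliner and Honest~\cite{GH} recently used one to prove hardness of destroying all subgraph copies of a fixed undirected graph with a cycle. Gishboliner, Levanzov, and Shapira~\cite{GLS} prove hardness of edge deletion for non-$k$-partite $k$-uniform hypergraphs by passing to a homomorphism-minimal core and reducing from tripartite triangles. Lemma~\ref{lem:section} is the same observation about cores, and it also underlies the self-join variations of~\cite{FGIM20,BS}.

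\section{Preliminaries}\label{sec:prelim}

The notation follows~\cite{BSL,BS}. Maps are applied to tuples componentwise.

\subsection{Conjunctive queries and resilience}

A \emph{digraph} is a non-empty structure with one binary relation $R$; loops are allowed. Two distinct vertices are adjacent in its \emph{underlying graph} if an edge joins them in some direction. The digraph is \emph{connected} if this graph is. We write $\bA\to\bB$ if there is a homomorphism from $\bA$ to $\bB$.

A \emph{conjunctive query} is a sentence obtained by existentially quantifying the variables of a non-empty conjunction of atoms $R(x,y)$. A \emph{union of conjunctive queries} is a non-empty finite disjunction of these. Equalities can be removed by identifying variables. So our convention excludes only those existential positive sentences that are always true or always false, and their resilience problems are trivial. Implication and equivalence of queries refer to finite digraphs.

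We identify a conjunctive query with its \emph{canonical database} $\bF$, the digraph whose vertices are the variables and whose edges are the atoms. It holds in $\bA$ if and only if $\bF\to\bA$. Every conjunctive query is equivalent to a \emph{minimal} one, that is, one with the least possible number of atoms. The latter is unique up to isomorphism, it is a homomorphic image of the original query, and all its endomorphisms are automorphisms~\cite{CM}. We call a union \emph{reduced} if its disjuncts are minimal and none has a homomorphism to another. By minimising the disjuncts and dropping redundant ones, every union of connected queries becomes an equivalent reduced union of connected queries.

A \emph{bag database} is a finite digraph whose edges have multiplicities. Its \emph{resilience} with respect to $\mu$ is the least number of edges, counted with multiplicity, whose deletion makes $\mu$ false. The \emph{resilience problem} asks whether this number is at most a given $u\in\N$. It is clearly in NP.

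\subsection{Valued structures and pp-constructions}

A \emph{valued relation} on a countable set $C$ is a map $S\colon C^k\to\Q\cup\{\infty\}$. The set of tuples with finite value is $\Feas(S)$, and $\Opt(S)$ consists of those tuples in $\Feas(S)$ at which $S$ is minimal. An ordinary, or \emph{crisp}, relation is viewed as the valued relation that is $0$ on its tuples and $\infty$ elsewhere. A \emph{valued structure} $\Gamma$ is a set $C$ with a family of valued relations. We write $\langle\Gamma\rangle$ for the smallest set of valued relations that contains those of $\Gamma$, equality, and the empty relation, and is closed under the following operations: sums of atomic expressions, infima over some of the variables, addition of rational constants, multiplication by non-negative rationals, $\Feas$, and $\Opt$.

A \emph{fractional map} from $D$ to $C$ is a Borel probability measure on $C^D$, where $C^D$ has the topology of pointwise convergence. It is a \emph{fractional homomorphism} from a valued structure $\Delta$ on $D$ to a valued structure $\Gamma$ on $C$ if, for each relation symbol $S$ and tuple $t$, the expectation of $S^\Gamma(h(t))$ over the random map $h$ exists and is at most $S^\Delta(t)$. An ordinary homomorphism between crisp structures, taken with probability $1$, is an example.

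A \emph{pp-power} of $\Gamma$ is a valued structure on some $C^d$ whose relations, read as relations on $C$, belong to $\langle\Gamma\rangle$. We say that $\Gamma$ \emph{pp-constructs} $\Delta$ if there are fractional homomorphisms in both directions between $\Delta$ and a pp-power of $\Gamma$. Our target is the template $(\{0,1\};\OIT)$ of 1-in-3-SAT, where
\[\OIT:=\{(1,0,0),(0,1,0),(0,0,1)\}.\]

\subsection{Fractional polymorphisms}

An $\ell$-ary \emph{fractional polymorphism} of $\Gamma$ is a fractional map $\omega$ from $C^\ell$ to $C$ such that
\begin{equation}\label{eq:fpol}
E_\omega\big[f\mapsto S(f(t^1,\dots,t^\ell))\big]\le\frac1\ell\big(S(t^1)+\dots+S(t^\ell)\big)
\end{equation}
for every valued relation $S$ of $\Gamma$ and all tuples $t^1,\dots,t^\ell$. Inequality~\eqref{eq:fpol} then holds for all $S\in\langle\Gamma\rangle$ \cite[Lemma~6.8]{BSL}. We need only the following consequence.

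\begin{lemma}\label{lem:preserve}
Let $S\in\langle\Gamma\rangle$. Then $\Feas(S)$ is preserved by the automorphisms of $\Gamma$, and by every operation that has positive probability in a fractional polymorphism of $\Gamma$.
\end{lemma}

Let $G$ be a permutation group on $C$, with closure $\overline G$ in $C^C$. An operation $f\colon C^3\to C$ is \emph{canonical} with respect to $G$ if the orbits of tuples $t^1,t^2,t^3$ determine the orbit of $f(t^1,t^2,t^3)$. It is \emph{pseudo cyclic} with respect to $G$ if there are $e_1,e_2,e_3\in\overline G$ such that
\[e_1f(x,y,z)=e_2f(y,z,x)=e_3f(z,x,y)\qquad\text{for all }x,y,z\in C.\]
A fractional polymorphism has one of these properties if its operations have it with probability $1$.

\subsection{Duals and the connection with VCSPs}

The next theorem combines the universal structures of Cherlin, Shelah, and Shi~\cite{CSS} (see \cite[Theorem~8.12]{BSL}) with the existence and uniqueness of model-complete cores~\cite[Theorem~16]{Cores}.

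\begin{theorem}\label{thm:dual}
For every union $\mu$ of connected conjunctive queries there is a countable digraph $\bC_\mu$, unique up to isomorphism, such that
\begin{enumerate}
\item a finite digraph has a homomorphism to $\bC_\mu$ if and only if it does not satisfy $\mu$;
\item $\Aut(\bC_\mu)$ has finitely many orbits of $k$-tuples for each $k$, and $\overline{\Aut(\bC_\mu)}=\End(\bC_\mu)$.
\end{enumerate}
\end{theorem}

By compactness, item~1 extends to countable digraphs~\cite[Lemma~4.1.7]{Book}. In particular, $\bC_\mu\not\models\mu$. From now on $C$ is the vertex set of $\bC_\mu$, and orbits, canonicity, and pseudo cyclicity refer to $\Aut(\bC_\mu)$. The valued structure $\Delta_\mu$ has domain $C$ and one binary valued relation $R$, which is $0$ on the edges of $\bC_\mu$ and $1$ on all other pairs. It depends on $\mu$ only up to equivalence.

\begin{theorem}[{\cite[Corollary~5.11 and Proposition~8.14]{BSL}}]\label{thm:hard}
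Let $\mu$ be a union of connected conjunctive queries. If $\Delta_\mu$ pp-constructs $(\{0,1\};\OIT)$, then the resilience problem for $\mu$ is NP-hard.
\end{theorem}

Three queries play a special role:
\[\mu_e:=\exists x,y\;R(x,y),\qquad \mu_\ell:=\exists x\;R(x,x),\qquad \mu_c:=\exists x,y\;\big(R(x,y)\wedge R(y,x)\big).\]
Recall that a digraph is \emph{homogeneous} if all isomorphisms between its finite induced subgraphs extend to automorphisms. The following digraphs are homogeneous: a single vertex without a loop, $(\N;\neq)$, and the random tournament, which embeds every countable tournament (see~\cite{Hodges}). They satisfy item~1 of Theorem~\ref{thm:dual} for $\mu_e$, $\mu_\ell$, and $\mu_c$, respectively. In each of them, a homomorphism from an induced subgraph to the whole digraph is necessarily an embedding. Together with homogeneity this gives item~2. So they are $\bC_{\mu_e}$, $\bC_{\mu_\ell}$, and $\bC_{\mu_c}$.

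\begin{lemma}\label{lem:glue}
Let $\mu\in\{\mu_e,\mu_\ell,\mu_c\}$. Let $\bD_1,\dots,\bD_n$ be digraphs that embed into $\bC_\mu$, and suppose that any two of them have the same edges on their common vertices. Then there is a map from their union to $\bC_\mu$ that restricts to an embedding of each $\bD_i$.
\end{lemma}
\begin{proof}
The union induces $\bD_i$ on the vertices of $\bD_i$. A match of $\mu$ uses only the endpoints of one edge, so it would lie in some $\bD_i$. Hence the union does not satisfy $\mu$ and has a homomorphism to $\bC_\mu$. As noted above, its restrictions are embeddings.
\end{proof}

\section{Disjointness of the two cases}\label{sec:disjoint}

An operation that is exactly cyclic would produce a constant triple, which cannot be mapped into $\OIT$. With a pseudo cyclic operation we only get three tuples in one orbit. Injectivity lets us arrange copies of them into an unsatisfiable instance.

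\begin{lemma}\label{lem:disjoint}
Let $\mu\in\{\mu_e,\mu_\ell,\mu_c\}$. Suppose that an injective pseudo cyclic operation $f\colon C^3\to C$ has positive probability in a fractional polymorphism of $\Delta_\mu$. Then $\Delta_\mu$ does not pp-construct $(\{0,1\};\OIT)$.
\end{lemma}
\begin{proof}
Suppose that it does, by a pp-power $(C^d;S')$, and put $S:=\Feas(S')$. A fractional homomorphism sends each tuple of finite value almost surely to a tuple of finite value, and there are only countably many tuples. So there are ordinary homomorphisms in both directions between $(C^d;S)$ and $(\{0,1\};\OIT)$. Let $h\colon C^d\to\{0,1\}$ be one of them. The other gives $p,q\in C^d$ with $(p,q,q),(q,p,q),(q,q,p)\in S$. Put
\[a:=f(p,q,q),\qquad b:=f(q,p,q),\qquad c:=f(q,q,p).\]
Then $(a,b,c)\in S$ by Lemma~\ref{lem:preserve}, and $a,b,c$ lie in one orbit by pseudo cyclicity. The three tuples agree at the positions in $K:=\{i\mid p_i=q_i\}$. As $f$ is injective, an entry of one of them at a position outside $K$ occurs in neither of the other two.

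Take seven copies $u^n$, $n\in\Z_7$, of the tuple $a$ that share their entries at the positions in $K$ and are otherwise disjoint. Let $\bD_n$ be the digraph on the entries of $u^n,u^{n+1},u^{n+3}$ for which $(a,b,c)\mapsto(u^n,u^{n+1},u^{n+3})$ is an isomorphism from the subgraph of $\bC_\mu$ induced by $a,b,c$. The sets $\{n,n+1,n+3\}$ are the lines of the Fano plane, so any two of them meet in exactly one point. Thus two of the $\bD_n$ share just the entries of one tuple $u^r$. They have the same edges there, since $a,b,c$ lie in one orbit.

Let $\eta$ be the map from Lemma~\ref{lem:glue}. By homogeneity, $\eta(u^n,u^{n+1},u^{n+3})$ is in the orbit of $(a,b,c)$, and hence in $S$. So the numbers $h_n:=h(\eta(u^n))\in\{0,1\}$ satisfy $h_n+h_{n+1}+h_{n+3}=1$ for every $n\in\Z_7$. Adding the seven equations gives $3\sum_n h_n=7$, which is impossible.
\end{proof}

\section{The dichotomy for digraph resilience problems}\label{sec:main}

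We can now state the full form of Theorem~\ref{thm:informal}.

\begin{theorem}[{cf.\ \cite[Theorem~34]{BS}}]\label{thm:main}
Let $\mu$ be a union of conjunctive queries over $\{R\}$. The resilience problem for $\mu$ is in P or NP-complete. If the disjuncts of $\mu$ are connected, then exactly one of the following holds.
\begin{enumerate}
\item $\mu$ is equivalent to $\mu_e$, $\mu_\ell$, or $\mu_c$, the resilience problem for $\mu$ is in P, and $\Delta_\mu$ has a ternary fractional polymorphism that is canonical and pseudo cyclic with respect to $\Aut(\bC_\mu)$.
\item $\Delta_\mu$ pp-constructs $(\{0,1\};\OIT)$, and the resilience problem for $\mu$ is NP-complete.
\end{enumerate}
\end{theorem}

\begin{remark}
For reduced $\mu$, `equivalent' in item~1 means `equal up to renaming variables'. Indeed, if $\mu$ is equivalent to a conjunctive query $\nu$, then $\nu$ implies some disjunct $\nu'$. All disjuncts then imply $\nu'$, so $\mu=\nu'$, and equivalent minimal queries are isomorphic. This is the form of the theorem in~\cite{BS}. The disjuncts are there called pairwise non-equivalent, and the proof uses that they are homomorphically incomparable. The latter is the condition needed for equality, as $\mu_e\vee\mu_c$ shows.
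\end{remark}

The plan is as follows. The three queries of item~1 are treated in the next lemma. Every other reduced union of connected queries either has a disjunct with a cycle of length at least three, or holds in some directed path. Section~\ref{sec:hard} proves item~2 in these two situations, and Section~\ref{sec:proof} puts the pieces together.

\begin{lemma}\label{lem:tract}
Let $\mu\in\{\mu_e,\mu_\ell,\mu_c\}$. The resilience problem for $\mu$ is in P, and $\Delta_\mu$ has a ternary fractional polymorphism supported on at most two operations, which are injective, canonical, and pseudo cyclic.
\end{lemma}
\begin{proof}
For $\mu_e$ one has to delete all edges, and for $\mu_\ell$ all loops. For $\mu_c$ one deletes all loops and, for each pair of opposite edges, the one of smaller multiplicity. So the three problems are in P.

Let $\sigma(x,y,z):=(y,z,x)$. We first note that $f\colon C^3\to C$ is pseudo cyclic whenever it embeds into $\bC_\mu$ a digraph $\bP$ on $C^3$ with $\sigma\in\Aut(\bP)$. To see this, glue three copies of $\bC_\mu$ along $\bP$, using the embeddings $f$, $f\sigma$, and $f\sigma^2$. Lemma~\ref{lem:glue} gives $e_1,e_2,e_3\in\End(\bC_\mu)=\overline{\Aut(\bC_\mu)}$ with $e_1f=e_2f\sigma=e_3f\sigma^2$.

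For $\mu_e$ and $\mu_\ell$, give probability $1$ to any injection $f\colon C^3\to C$. It is pseudo cyclic by the above. It is canonical because the orbit of a tuple depends only on which entries are equal. Inequality~\eqref{eq:fpol} is trivial for $\mu_e$. For $\mu_\ell$ it holds because the output pair has cost $1$ only if all three input pairs do.

Now let $\mu=\mu_c$. Let $\varepsilon(x,y)$ be $1$ if $(x,y)$ is an edge of $\bC_\mu$, $-1$ if $(y,x)$ is an edge, and $0$ if $x=y$. For $s\in\{-1,0,1\}^3$ let $m(s)$ be the sign of $s_1+s_2+s_3$, unless $s$ is a permutation of $(-1,0,1)$; in that case let $m(s)$ be the entry that cyclically follows the $0$. Put $m'(s):=m(s)$ if $s$ is constant, and $m'(s):=-m(s)$ otherwise. Both functions are odd, invariant under $\sigma$, and zero only at $(0,0,0)$. Each therefore defines a $\sigma$-invariant tournament on $C^3$. Embedding these tournaments into $\bC_\mu$, we get injective pseudo cyclic operations $f$ and $g$ such that
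\[\varepsilon(f(x),f(y))=m(s),\quad \varepsilon(g(x),g(y))=m'(s),\qquad\text{where } s_i=\varepsilon(x_i,y_i).\]
They are canonical, since the values of $\varepsilon$ on a tuple determine its orbit.

Give $f$ probability $2/3$ and $g$ probability $1/3$. Inequality~\eqref{eq:fpol} says that if exactly $j$ of the three input pairs are edges, then the output is an edge with probability at least $j/3$. For $j=3$ both operations return an edge, and for $j=2$ the operation $f$ does. For $j=1$ we have $m'(s)=-m(s)\neq0$, so one of the two does. For $j=0$ there is nothing to show.
\end{proof}

\section{Hardness proofs}\label{sec:hard}

In this section $\mu$ is a union of connected conjunctive queries. First-order formulas are evaluated in $\bC_\mu$, and sums in $\Delta_\mu$.

\subsection{Hardness from vertex covers}

An \emph{oriented graph} is a digraph without loops and without pairs of opposite edges. A \emph{vertex cover} is a set of vertices that meets every edge.

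\begin{definition}\label{def:gadget}
A \emph{cover gadget} for $\mu$ consists of a valued relation $\kappa\colon C^d\to\{0,1\}$ and a crisp relation $N\subseteq C^d\times C^d$, both in $\langle\Delta_\mu\rangle$, with the following properties.
\begin{description}
\item[(G1)] There is no $(p,q)\in N$ with $\kappa(p)=\kappa(q)=0$.
\item[(G2)] For every finite oriented graph $\bG$ and every vertex cover $W$ of $\bG$, there is a homomorphism $h\colon\bG\to(C^d;N)$ with $\kappa(h(v))=0$ for all $v\notin W$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:cover}
If $\mu$ has a cover gadget, then $\Delta_\mu$ pp-constructs $(\{0,1\};\OIT)$.
\end{lemma}
\begin{proof}
We use a triangle with a pendant vertex at each corner. With indices modulo $3$, let
\[\psi(p_1,p_2,p_3):=\inf_{q_1,q_2,q_3\in C^d}\;\sum_{i=1}^3\big(\kappa(p_i)+2\kappa(q_i)+N(p_i,q_i)+N(q_i,q_{i+1})\big).\]
Suppose that the sum is finite. By (G1), at most one $q_i$ has $\kappa(q_i)=0$. If none has, the sum is at least $6$. If $\kappa(q_i)=0$, then $\kappa(p_i)=1$ and the other two $q_j$ contribute $4$. Hence $\psi\ge5$, and $\psi(p_1,p_2,p_3)=5$ implies $(\kappa(p_1),\kappa(p_2),\kappa(p_3))\in\OIT$.

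Let $\bG$ have two vertices $0$ and $1$ and, for each $t\in\OIT$, a directed triangle on new vertices $q^t_1,q^t_2,q^t_3$ together with the edges $(t_i,q^t_i)$. This is an oriented graph, and $W:=\{1\}\cup\{q^t_i\mid t_i=0\}$ is a vertex cover. The map $h$ from (G2) satisfies $\psi(h(t))\le 1+2+2=5$ for every $t\in\OIT$.

So the minimum of $\psi$ is $5$. The map $\kappa$ is a homomorphism from the pp-power $(C^d;\Opt(\psi))$ to $(\{0,1\};\OIT)$, and the restriction of $h$ to $\{0,1\}$ is a homomorphism back.
\end{proof}

Both of our relations $N$ come from the following observation.

\begin{lemma}\label{lem:or}
Let $\theta$ be a conjunction of atoms, and let $\alpha$ and $\beta$ be atoms such that $\theta\wedge\alpha\wedge\beta$ is unsatisfiable in $\bC_\mu$. Then the relation defined by $\theta\wedge(\alpha\vee\beta)$ is in $\langle\Delta_\mu\rangle$, and so are its projections.
\end{lemma}
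\begin{proof}
We may assume that the relation is non-empty. Then $\bC_\mu$ has an edge, so its edge relation is $\Opt(R)$. Add up $\Opt(R)(x,y)$ over the atoms $R(x,y)$ of $\theta$, and add the valued atoms $\alpha$ and $\beta$. The sum is at least $1$ everywhere, and equals $1$ exactly where $\theta\wedge(\alpha\vee\beta)$ holds. Now apply $\Opt$. Projections are infima.
\end{proof}

\subsection{Hardness for queries with cycles}

The following standard property of cores takes care of self-joins and of the other disjuncts.

\begin{lemma}\label{lem:section}
Let $\bF$ be a disjunct of a reduced union $\mu$, and let $\pi\colon\bD\to\bF$ be a homomorphism. If $\bD\models\mu$, then there is a homomorphism $s\colon\bF\to\bD$ with $\pi s=\id$.
\end{lemma}
\begin{proof}
Some disjunct $\bF'$ has a homomorphism $g$ to $\bD$. Then $\pi g$ is a homomorphism from $\bF'$ to $\bF$. As $\mu$ is reduced, $\bF'=\bF$ and $\pi g$ is an automorphism. Take $s:=g(\pi g)^{-1}$.
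\end{proof}

\begin{proposition}\label{prop:cycle}
Let $\mu$ be a reduced union of connected conjunctive queries. If the underlying graph of some disjunct $\bF$ has a cycle of length at least $3$, then $\mu$ has a cover gadget.
\end{proposition}
\begin{proof}
Let $v_1,\dots,v_r$ be the cycle. Extend the path $v_1,\dots,v_r$ to a spanning tree of the underlying graph, and delete $v_1v_2$ and $v_2v_3$ from the tree. This splits the vertices of $\bF$ into three connected parts, which contain $v_1$, $v_2$, and $v_3,\dots,v_r$, respectively. List the parts as tuples $x,y,z$. Choose atoms $\alpha,\beta,\gamma$ of $\bF$ on the pairs $v_1v_2$, $v_2v_3$, $v_rv_1$; their directions do not matter. If $\phi$ is the conjunction of all other atoms, then $\bF$ is the query
\[\exists x,y,z\;\big(\phi(x,y,z)\wedge\alpha(x,y)\wedge\beta(y,z)\wedge\gamma(z,x)\big).\]
Let $\kappa(x,y)$ be the value of $\alpha(x,y)$ in $\Delta_\mu$. Define (see Figure~\ref{fig:fan})
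\begin{align*}
\theta(x,y,x',y',z)&:=\phi(x,y,z)\wedge\phi(x',y,z)\wedge\phi(x',y',z)\wedge\gamma(z,x)\wedge\alpha(x',y)\wedge\beta(y',z),\\
N\big((x,y),(x',y')\big)&:\Leftrightarrow\exists z\;\big(\theta(x,y,x',y',z)\wedge(\beta(y,z)\vee\gamma(z,x'))\big).
\end{align*}
If $\theta$ and both alternatives held, then $(x',y,z)$ would be a match of $\bF$ in $\bC_\mu$. So Lemma~\ref{lem:or} applies, and $N\in\langle\Delta_\mu\rangle$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[part/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[part] (z) at (0,0) {$z$};
\node[part] (x) at (-2.4,0) {$x$};
\node[part] (y) at (-1.2,1.8) {$y$};
\node[part] (xx) at (1.2,1.8) {$x'$};
\node[part] (yy) at (2.4,0) {$y'$};
\draw[thick] (z) -- node[below] {$\gamma$} (x);
\draw[thick] (y) -- node[above] {$\alpha$} (xx);
\draw[thick] (z) -- node[below] {$\beta$} (yy);
\draw[thick,dashed] (z) -- node[left] {$\beta$} (y);
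\draw[thick,dashed] (z) -- node[right] {$\gamma$} (xx);
\draw[thick,dotted] (x) -- node[left] {$\alpha$} (y);
\draw[thick,dotted] (xx) -- node[right] {$\alpha$} (yy);
\end{tikzpicture}
\caption{The relation $N$. Each triangle carries a copy of $\phi$. The solid atoms and one of the dashed atoms must hold. The dotted atoms are the ones measured by $\kappa$.}
\label{fig:fan}
\end{figure}

\subparagraph*{Property (G1).} Suppose that $\alpha(x,y)$, $\alpha(x',y')$, and $\theta$ hold. Then $\beta(y,z)$ would make $(x,y,z)$ a match of $\bF$, and $\gamma(z,x')$ would make $(x',y',z)$ a match. So neither alternative holds.

\subparagraph*{Property (G2).} Let $\bG$ be a finite oriented graph with a vertex cover $W$. We build a digraph $\bD$. Its vertices are the entries of pairwise disjoint copies $x_v,y_v$ of $x,y$, one for each vertex $v$ of $\bG$, and $z_e$ of $z$, one for each edge $e$ of $\bG$. Its edges are
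\begin{itemize}
\item $\alpha(x_v,y_v)$, for each vertex $v\notin W$;
\item the atoms of $\theta(x_u,y_u,x_v,y_v,z_e)$, for each edge $e=(u,v)$;
\item $\beta(y_u,z_e)$ if $u\in W$, and $\gamma(z_e,x_v)$ if $u\notin W$, for each edge $e=(u,v)$.
\end{itemize}
It suffices to show that $\bD\not\models\mu$. For then there is a homomorphism $\eta\colon\bD\to\bC_\mu$, and $h(v):=(\eta(x_v),\eta(y_v))$ is as required in (G2).

Suppose that $\bD\models\mu$. Sending each vertex of $\bD$ to its original is a homomorphism $\pi\colon\bD\to\bF$. Let $s$ be as in Lemma~\ref{lem:section}. No edge of $\bD$ joins two different copies of the same part, and the parts are connected. Hence $s(x,y,z)=(x_i,y_j,z_e)$ for some vertices $i,j$ and some edge $e=(u,v)$ of $\bG$. So $\bD$ has the edges $\alpha(x_i,y_j)$, $\beta(y_j,z_e)$, and $\gamma(z_e,x_i)$. None of them comes from a copy of $\phi$, because $\pi$ maps them to $\alpha$, $\beta$, and $\gamma$. The last two force $i,j\in\{u,v\}$, which leaves four cases.
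\begin{itemize}
\item $(i,j)=(u,v)$. The edge $\alpha(x_u,y_v)$ requires that $(v,u)$ is an edge of $\bG$. But $\bG$ is oriented.
\item $(i,j)=(v,u)$. Only one of $\beta(y_u,z_e)$ and $\gamma(z_e,x_v)$ is an edge of $\bD$.
\item $(i,j)=(u,u)$. The edge $\alpha(x_u,y_u)$ requires $u\notin W$, and $\beta(y_u,z_e)$ requires $u\in W$.
\item $(i,j)=(v,v)$. The edge $\alpha(x_v,y_v)$ requires $v\notin W$, and $\gamma(z_e,x_v)$ requires $u\notin W$. But $W$ is a vertex cover.
\end{itemize}
Each case is contradictory, so $\bD\not\models\mu$.
\end{proof}

\subsection{Hardness for queries that hold in a directed path}

\begin{proposition}\label{prop:path}
Let $\mu$ be a union of connected conjunctive queries that holds in some finite directed path and is not equivalent to $\mu_e$. Then $\mu$ has a cover gadget.
\end{proposition}
\begin{proof}
A single edge does not satisfy $\mu$, since otherwise $\mu$ would be equivalent to $\mu_e$. So $\bC_\mu$ has an edge. On the other hand, some directed path has no homomorphism to $\bC_\mu$. Hence the directed walks in $\bC_\mu$ have a maximum length $k\ge1$. Let
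\begin{align*}
\kappa(x)&:=\inf_{y_1,\dots,y_k}\Big(R(x,y_1)+\sum_{i=1}^{k-1}\Opt(R)(y_i,y_{i+1})\Big),\\
N(x,y_1)&:\Leftrightarrow\exists w,y_2,\dots,y_k\;\Big(\bigwedge_{i=1}^{k-1}R(y_i,y_{i+1})\wedge\big(R(w,x)\vee R(x,y_1)\big)\Big).
\end{align*}
Thus $\kappa(x)=0$ if a walk of length $k$ starts at $x$, and $\kappa(x)=1$ otherwise. The two alternatives in $N$ together would give a walk of length $k+1$, so $N\in\langle\Delta_\mu\rangle$ by Lemma~\ref{lem:or}.

In every pair from $N$, one of the two vertices has an incoming edge. No walk of length $k$ starts at that vertex, which proves (G1). For (G2), let $(a,b)$ be the first edge of a walk of length $k$. Then $\kappa(a)=0$, and walks of length $k-1$ start at both $a$ and $b$. So $(a,b)\in N$ by the second alternative, and $(b,a),(b,b)\in N$ by the first, with $w=a$. Map the vertex cover to $b$ and all other vertices to $a$.
\end{proof}

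\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the disjuncts of $\mu$ are connected. We may assume that $\mu$ is reduced. If $\mu$ is equivalent to $\mu_e$, $\mu_\ell$, or $\mu_c$, then item~1 holds by Lemma~\ref{lem:tract}, and item~2 fails by Lemma~\ref{lem:disjoint}.

Otherwise item~1 fails, and we show that $\mu$ has a cover gadget. By Proposition~\ref{prop:cycle} we may assume that the underlying graph of every disjunct is a tree. No disjunct has a loop: every digraph would map to it, so it would be the only disjunct and $\mu$ would be equivalent to $\mu_\ell$. As trees are bipartite, every disjunct therefore maps to $\mu_c$. It follows in the same way that no disjunct has two opposite edges, as otherwise $\mu$ would be equivalent to $\mu_c$. So the disjuncts are orientations of trees. Every orientation of a tree maps to a directed path, and Proposition~\ref{prop:path} provides the gadget. Item~2 now follows from Lemma~\ref{lem:cover} and Theorem~\ref{thm:hard}.

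For arbitrary $\mu$ we reduce to the connected case, along the lines of~\cite[Lemma~8.5]{BSL}. Each disjunct is the conjunction of its connected components. By distributivity, $\mu$ is equivalent to $\mu_1\wedge\dots\wedge\mu_m$, where each $\mu_i$ is a union of connected queries. After dropping conjuncts, we may assume that none is implied by the conjunction of the others, and by the above we may assume $m\ge2$. The resilience with respect to $\mu$ is the minimum of the resiliences with respect to the $\mu_i$. So if all $m$ problems are in P, then so is the problem for $\mu$.

If not, then one of them, say the problem for $\mu_1$, is NP-hard. Fix a finite digraph $\bB$ that satisfies $\mu_2,\dots,\mu_m$ but not $\mu_1$. Let $(\bA,u)$ be an instance for $\mu_1$; we may assume that $u$ is at most the total multiplicity of the edges of $\bA$. Add to $\bA$ a disjoint copy of $\bB$ in which every edge has multiplicity $u+1$. After at most $u$ deletions, all edges of $\bB$ are still present, so $\mu_2,\dots,\mu_m$ hold. Since the disjuncts of $\mu_1$ are connected, $\mu_1$ holds if and only if it holds in what remains of $\bA$. This is a polynomial-time reduction to the resilience problem for $\mu$, which is therefore NP-complete.
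\end{proof}

\begin{thebibliography}{99}

\bibitem{BKOPP}
L.~Barto, M.~Kompatscher, M.~Ol\v{s}\'ak, T.~V.~Pham, and M.~Pinsker.
Equations in oligomorphic clones and the constraint satisfaction problem for $\omega$-categorical structures.
\emph{Journal of Mathematical Logic}, 19(2):1950010, 2019.

\bibitem{Cores}
M.~Bodirsky.
Cores of countably categorical structures.
\emph{Logical Methods in Computer Science}, 3(1):1--16, 2007.

\bibitem{Book}
M.~Bodirsky.
\emph{Complexity of Infinite-Domain Constraint Satisfaction}.
Lecture Notes in Logic 52, Cambridge University Press, 2021.

\bibitem{BS}
M.~Bodirsky and \v{Z}.~Semani\v{s}inov\'a.
The complexity of resilience for digraph queries.
In \emph{STACS 2026}, LIPIcs 364, pages 15:1--15:20, 2026. arXiv:2601.05346.

\bibitem{BSL}
M.~Bodirsky, \v{Z}.~Semani\v{s}inov\'a, and C.~Lutz.
The complexity of resilience problems via valued constraint satisfaction problems.
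In \emph{LICS 2024}, article 14, 2024. Full version: arXiv:2309.15654. Statement numbers are as cited in~\cite{BS}.

\bibitem{CM}
A.~K.~Chandra and P.~M.~Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{STOC 1977}, pages 77--90, 1977.

\bibitem{CSS}
G.~Cherlin, S.~Shelah, and N.~Shi.
Universal graphs with forbidden subgraphs and algebraic closure.
\emph{Advances in Applied Mathematics}, 22:454--491, 1999.

\bibitem{FGIM15}
C.~Freire, W.~Gatterbauer, N.~Immerman, and A.~Meliou.
The complexity of resilience and responsibility for self-join-free conjunctive queries.
\emph{Proc. VLDB Endow.}, 9(3):180--191, 2015.

\bibitem{FGIM20}
C.~Freire, W.~Gatterbauer, N.~Immerman, and A.~Meliou.
New results for the complexity of resilience for binary conjunctive queries with self-joins.
In \emph{PODS 2020}, pages 271--284, 2020.

\bibitem{GH}
L.~Gishboliner and E.~Honest.
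NP-hardness of the $H$-free edge-deletion problem.
arXiv:2609.09715, 2026.

\bibitem{GLS}
L.~Gishboliner, Y.~Levanzov, and A.~Shapira.
Hardness of hypergraph edge modification problems.
arXiv:2502.06045, 2025.

\bibitem{Hodges}
W.~Hodges.
\emph{A Shorter Model Theory}.
Cambridge University Press, 1997.

\bibitem{Knaeuer}
S.~Kn\"auer.
\emph{Constraint Satisfaction over the Random Tournament}.
Master's thesis, TU Dresden, 2018.

\bibitem{MG}
N.~Makhija and W.~Gatterbauer.
A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations.
\emph{Proc. ACM Manag. Data}, 1(4), article 228, 2023.

\bibitem{NT}
J.~Ne\v{s}et\v{r}il and C.~Tardif.
Duality theorems for finite structures.
\emph{Journal of Combinatorial Theory, Series B}, 80:80--97, 2000.

\bibitem{Thesis}
\v{Z}.~Semani\v{s}inov\'a.
\emph{Valued Constraint Satisfaction in Structures with an Oligomorphic Automorphism Group}.
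Dissertation, TU Dresden, 2025.

\bibitem{Yannakakis}
M.~Yannakakis.
Edge-deletion problems.
\emph{SIAM Journal on Computing}, 10(2):297--309, 1981.

\end{thebibliography}

\end{document}
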